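# BREAKING THE LOOP: A FEEDBACK-STABLE CLIPPING RADIUS FOR PRIVATE CONVEX LEARNING, AND A SHARP THRESHOLD IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive clipping is a closed loop. The radius sets the privacy noise, the noise moves the model, and the gradient norms at the moved model set the next radius. A recent study of client-level local differential privacy left open how to choose a target that is stable under this feedback. We answer the question for convex losses, provided that each client can solve a proximal problem on its own data.

Clients differentiate a Lipschitz envelope of their loss, and the server tracks how far their local solutions move. With no Lipschitz, smoothness or moment assumption, one run is near-optimal for the envelopes of all radii in a given box at once. The width of the box adds only a polylogarithmic term to the dimension $d$. With restarts, the protocol goes from distance $D$ to distance $3r$ of the optimum whenever a *margin* condition of level $\theta$ holds at the single distance $r$. Gradients farther away may be arbitrarily large.

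Under $\rho$-concentrated local privacy with $\rho\le1$, and when the box term is $O(d)$, this takes $O(d\log(D/r)/(\rho\theta^2))$ clients. No fully interactive protocol improves that order. In the same regime, one run attains the minimax heavy-tailed rate without knowing the moment order or bound, if the box contains the right radius. If the server sees only Gaussian-noised averages and knows $\theta$ and $r$, the threshold on its total inverse noise variance is exactly $(2+o(1))\,d\log(D/r)/\theta^2$ as $d\to\infty$. An unknown radius then costs nothing, even in the constant.

Finally, no radius rule applied to single gradients can do the same. On a family where our budget is $O(d\log d)$, such rules need budget $\Omega(d^2)$ or exponentially many queries.

## 1 INTRODUCTION

Private federated training clips each client's update to a radius $C$ and adds noise proportional to $C$. Sweeping over $C$ spends privacy, so the radius is often adapted online to a quantile or moment of the update norms (Andrew et al., 2021).

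Anonymous (2027) study this practice under client-level local differential privacy (LDP). They explain why estimating the scale from noised releases fails, and they build a tracker on a separately privatized statistic. Their last obstacle is of another kind. A radius formula that works well as a fixed choice stops working inside the loop, where it inflates the moment it reads by a factor of 68. They leave a feedback-stable target as an open problem. We separate that problem into three parts.

**Problem 1: norms respond to the noise they calibrate.** Take $f(w)=\frac L2\|w\|^2$, radius $C_t=c\|\nabla f(w_t)\|$ with $c\ge1$, step $\gamma$, and noise of standard deviation $\sigma C_t$ per coordinate. Each step multiplies $\mathbb E\|w_t\|^2$ by $(1-\gamma L)^2+\gamma^2c^2L^2\sigma^2d$. The loop diverges once $\gamma L(1+c^2\sigma^2d)>2$, although it measures the norm perfectly. A smaller step repairs this example. Theorem 1 gives one that no step size or radius rule repairs.

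**Problem 2: existing guarantees assume the loop away.** Optimal rates for heavy-tailed private optimization take as input a moment bound valid on the whole domain (Kamath et al., 2022; Asi et al., 2024; Lowy, 2026). Adaptation to the growth of the loss has relied on a known global Lipschitz constant (Asi et al., 2021). Such bounds can be far larger than the gradients near the optimum. In Poisson regression they grow exponentially with the size of the domain.

**Problem 3: the limit of stable learning is unknown.** We want to know how much privacy budget suffices to contract toward the optimum, and whether not knowing the radius raises it.

Our contributions, all for convex losses:

1. **A barrier for radius rules** (Theorem 1). Clipping single gradients can require budget $\Omega(d^2)$ on losses that are 1-Lipschitz near the optimum. This covers every radius rule and server optimizer that sees noisy averages and makes fewer than $2^d$ queries.
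2. **A feedback-stable target** (Theorem 2). Given local proximal solves, a tracker of *distances* competes with every radius in the box simultaneously. No gradient norm appears in its guarantee.
3. **Convergence from a local condition** (Theorem 3). The protocol reaches the smallest distance, down to a chosen resolution, at which the growth of the loss exceeds noise plus clipping bias. It takes no Lipschitz, moment or growth constant as input.
4. **Matching limits** (Theorems 5 and 6). The required budget is determined exactly for Gaussian-noised averages in high dimension, with known margin and target distance. It is determined up to a constant for all locally private protocols, in the regime stated in the abstract.

Lipschitz envelopes, geometric radius updates, normalized steps and restarts are all known tools. Appendix B credits them and describes what is new.

## 2 SETTING: PRIVATE CONVEX LEARNING WITH AN UNKNOWN RADIUS

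**Protocol.** Each client holds a convex function $f:\mathbb R^d\to\mathbb R$, its loss on its entire dataset. The population $P$ is either uniform on $m$ clients or a general distribution. In the latter case we assume that $\sup|f|$ over any ball is integrable and that the selections below are measurable.

The server minimizes $F=\mathbb E_Pf$ over a closed convex set $\mathcal W$. Fix a minimizer $w^\star$ and put $F^\star=F(w^\star)$. The server knows:

- a point $w_0\in\mathcal W$ and a bound $D\ge\|w_0-w^\star\|$;
- a *box* $[C_{\min},C_{\max}]$ of candidate radii, with log-width $\Lambda=\log(C_{\max}/C_{\min})$.

We write $\nabla f$ for a subgradient, $\mathbb B(w,R)$ for a closed ball, and $r_w=\|w-w^\star\|$.

In a *query*, the server broadcasts an instruction and each client computes a point of a Euclidean unit ball. The server receives the $P$-average plus $\mathcal N(0,\sigma^2I)$. The query costs $1/\sigma^2$. A protocol has *budget* $N$ if it makes finitely many adaptive queries of total cost at most $N$.

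**Threat model and privacy semantics.** The protected unit is a client's whole loss, under replacement. A transcript is $\rho$-zCDP if its Rényi divergence of each order $\alpha>1$ between neighbouring inputs is at most $\alpha\rho$ (Bun & Steinke, 2016). Budget $N$ gives $\rho=2N/m$ with local noise and $\rho=2N/m^2$ with a trusted curator (Theorem 4).

**Envelopes and margin.** For a radius $C>0$, a reach $s>0$ and $w\in\mathcal W$, define

$$F^{C,s}(w)=\mathbb E\min_{y\in\mathcal W\cap\mathbb B(w,s)}\big\{f(y)+C\|y-w\|\big\}. \tag{1}$$

This is the loss with each client's slopes above $C$ flattened. It increases with $C$ and decreases with $s$.

**Definition 1** (Margin). *The population has margin $\theta\in(0,1]$ at distance $r$ if, for every $w\in\mathcal W$ with $r_w=r$, some $C$ in the box satisfies*

$$F^{C,4r}(w)-F^\star\ge\theta Cr.$$

The margin compares the slope that survives clipping with the radius. The good radius may depend on $w$, and the server never knows it.

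A more familiar quantity is the *noise floor*, which is noise plus clipping bias at the best radius:

$$\Psi_\theta(w)=\min_{C\in[C_{\min},C_{\max}]}\big\{\theta C+4\,\mathbb E(\|\nabla f(w)\|-C)_+\big\}. \tag{2}$$

Lemma 2 shows that the margin holds whenever $F(w)-F^\star\ge r\Psi_\theta(w)$ at distance $r$.

## 3 WHY NO RADIUS RULE IS ENOUGH

Call a protocol *gradient-clipping* if each query names a point $w$ and asks for either $\psi(\|\nabla f(w)\|)\nabla f(w)$ or $\chi(\|\nabla f(w)\|)$. The functions $\psi$ and $\chi$ are arbitrary, subject to the unit-ball constraint, and may be chosen adaptively.

This class includes clipping at any radius, normalization, every privatized statistic of the norms, and every server optimizer. It excludes multiple local steps and client-side memory.

**Theorem 1** (Barrier for gradient clipping). *Let $d\ge3$, $\mathcal W=\mathbb R^d$, $w_0=0$ and $r=D/(8d)$, and let the box contain $1$. There is a family of populations indexed by $w^\star\in\mathbb B(0,D)$ with the following properties.*

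*(i) Every loss equals $\|w-w^\star\|$ on $\mathbb B(w^\star,r)$, and the margin at distance $r$ is $1$.*

*(ii) Let $w^\star$ be uniform. Any gradient-clipping protocol with budget $N\le d^2/50$ and fewer than $2^d$ queries outputs a point within $D/4$ of $w^\star$ with probability at most $e^{-d/6}$.*

Near the optimum this problem is as easy as possible. Farther away, each client has a steep wall whose gradient is almost orthogonal to the direction of the optimum. A large radius lets the noise drown the useful component, and a small radius scales that component away. By contrast, for a fixed box and confidence, Theorem 3 reaches distance $3D/(8d)$ with budget $O(d\log d)$.

## 4 THREE DESIGN LAWS FOR A STABLE LOOP

### 4.1 Law 1: clip the loss

Given a compact convex set $W$, a model $w\in W$ and a radius $C$, the client performs the *local step*

$$y\in\arg\min_{y'\in W}\big\{f(y')+C\|y'-w\|\big\}. \tag{3}$$

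**Lemma 1** (Local step). *There is a vector $v$ with $\|v\|\le1$ such that*

$$\langle v,w-u\rangle\ \ge\ \frac{f(y)-f(u)}{C}+\|w-y\|\qquad\text{for all }u\in W. \tag{4}$$

*If $y\ne w$, one can take $v=(w-y)/\|w-y\|$. If $\|\nabla f(w)\|\le C$, one can take $y=w$ and $v=\nabla f(w)/C$.*

A client with a small gradient therefore sends the usual message. A client with a large gradient sends the direction of its local move. Problem (3) is convex and needs neither communication nor privacy budget.

### 4.2 Law 2: track a distance

The server adapts $C$ to the mean displacement $\mathbb E\|y-w\|$. The next proposition explains why noise cannot inflate this statistic.

**Proposition 1** (No inflation). *Let $u$ minimize $F$ over $W$. Suppose every loss is differentiable at $u$ with $\|\nabla f(u)\|\le C/2$. Then, for every $w\in W$,*

$$\mathbb E\|y-w\|\le2\langle\mathbb Ev,\,w-u\rangle .$$

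The right side is twice the instantaneous regret of gradient descent on vectors of norm at most one. Its time average has a bound that depends on neither $C$ nor the losses. Thus, once the radius is large enough *at the optimum*, the average statistic is small, however large the gradients are along the path.

The server must step along $v$ without multiplying it back by $C$. It must also weight round $t$ by $1/C_t$ in the output. Theorem 2 shows that these choices suffice, without the hypothesis of Proposition 1.

### 4.3 Law 3: shrink the region

Convexity carries a margin outward. A protocol can therefore halve its search region repeatedly using a condition that holds only near the optimum.

**Lemma 2** (Margins propagate).

*(i) Margin $\theta$ at distance $r$ implies margin $\theta$ at every larger distance.*

*(ii) For all $w\in\mathcal W$, $C$ and $s$, we have $F(w)\le F^{C,s}(w)+s\,\mathbb E(\|\nabla f(w)\|-C)_+$.*

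*(iii) If $F(w)-F^\star\ge r\Psi_\theta(w)$ for all $w\in\mathcal W$ with $r_w=r$, then the population has margin $\theta$ at distance $r$.*

## 5 THE ALGORITHM AND ITS PRIVACY ACCOUNTING

Choose a number of phases $J$, a failure probability $\beta$, and a level $\theta\in(0,1]$. Set

$$\tau=\frac{\theta}{220},\qquad M=\lceil2\Lambda\rceil+20,\qquad B=\log\frac{J(2M+2)}{\beta},\qquad d_+=d+MB .$$

Let $T=Mn$ be the smallest multiple of $M$ that is at least $\max\{128/\tau^2,\ M/\tau\}$. Put

$$\sigma^2=\frac{T\tau^2}{128\,d_+},\qquad \eta=\frac1{n\tau}\le1 .$$

> **Algorithm 1** Distance tracker
>
> Set $\hat w_0=w_0$. For each phase $j=1,\dots,J$:
>
> 1. Set $R=R_j=2^{1-j}D$, $\ W=W_j=\mathcal W\cap\mathbb B(\hat w_{j-1},R)$, and $\gamma=R/\sqrt{T(1+\sigma^2d_+)}$.
> 2. Start from $w_1=\hat w_{j-1}$ and $C_1=C_{\max}$.
> 3. For $t=1,\dots,T$:
>    - Clients compute $(y_t,v_t)$ from Lemma 1 at $(W,w_t,C_t)$.
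>    - Two queries at noise level $\sigma$ return $\tilde v_t$ and $\tilde h_t$, the noisy averages of $v_t$ and $\|y_t-w_t\|/(2R)$.
>    - Update $w_{t+1}=\Pi_W(w_t-\gamma\tilde v_t)$ and $C_{t+1}=C_t\exp\big(\eta(\tilde h_t-\tau)\big)$.
> 4. Set $\hat w_j=\sum_{t\le T}C_t^{-1}w_t\big/\sum_{t\le T}C_t^{-1}$.
>
> Return $\hat w_J$.

The radius is never projected onto the box. The total budget is

$$N=\frac{2JT}{\sigma^2}=\frac{K_0\,J\,d_+}{\theta^2},\qquad K_0=256\cdot220^2. \tag{5}$$

Hence $\theta$ is determined by the available budget. The box enters only through the term $MB$ in $d_+$.

**Theorem 2** (One run competes with every radius). *With probability at least $1-\beta$, for every phase $j$ and every $C\in[C_{\min},C_{\max}]$,*

$$F^{C,2R_j}(\hat w_j)\le\min_{W_j}F+\tfrac12\theta R_jC. \tag{6}$$

*In particular, $F(\hat w_j)\le\min_{W_j}F+\tfrac12R_j\Psi_\theta(\hat w_j)$.*

Up to a constant, the error term in (6) is that of private gradient descent on $C$-Lipschitz losses with $C$ known. Here it holds for all $C$ in a single run, for arbitrary convex losses.

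**Theorem 3** (The smallest stable distance is reached). *On the event of Theorem 2, for every $r\ge2^{-J}D$ at which the population has margin $\theta$,*

$$\|\hat w_J-w^\star\|\le3r,\qquad F(\hat w_J)-F^\star\le2r\sup_{w\in\mathcal W,\ r_w\le3r}\Psi_\theta(w).$$

The ratio $r\Psi_\theta(w)/(F(w)-F^\star)$ can be read as the gain of the loop at distance $r$. A contraction argument based on gradient norms needs this gain to be small at every distance from $D$ down to $r$. Theorem 3 needs it to be at most one at a single distance.

**Corollary 1** (Rates without tuning). *The following hold on the same event. In (i) and (ii), let $p>1$ and suppose that $G\theta^{-1/p}$ lies in the box.*

*(i) (Heavy tails.) If $J=1$ and $\mathbb E\|\nabla f(w)\|^p\le G^p$ on $W_1$, then $F(\hat w_1)-F^\star\le\frac52DG\theta^{1-1/p}$.*

*(ii) (Local growth.) Let $q>1$, $\mu>0$ and $r=(5G\theta^{1-1/p}/\mu)^{1/(q-1)}\ge2^{-J}D$. Suppose the moment bound holds where $r_w\le3r$, and $F(w)-F^\star\ge\mu r^q$ where $r_w=r$. Then $F(\hat w_J)-F^\star\le10\,rG\theta^{1-1/p}$. For $q=2$ this is $50\,G^2\theta^{2-2/p}/\mu$.*

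*(iii) (Interpolation.) Let $r=2^{-J}D$, and let $Lr$ lie in the box. Suppose $\|\nabla f(w)\|\le Lr$ and $F(w)-F^\star\ge\mu r^2$ where $r_w=r$. If $\theta\le\mu/L$, then $\|\hat w_J-w^\star\|\le3\cdot2^{-J}D$.*

The algorithm is given none of $p,G,q,\mu,L$.

**Theorem 4** (End-to-end privacy). *A protocol with budget $N$ on $m$ clients is*

*(i) $(2N/m)$-zCDP in the local model, if each client adds $\mathcal N(0,m\sigma^2I)$ to its message;*

*(ii) $(2N/m^2)$-zCDP, if a curator adds the noise to the average.*

*(iii) For $\rho\le4$, Algorithm 1 can instead draw $b=\lceil4/(\rho\sigma^2)\rceil$ fresh clients from $P$ in each round, each adding noise of variance $b\sigma^2$. This version is $\rho$-zCDP in the local model and uses at most $4N/\rho$ clients. Theorems 2 and 3 hold for it, with $F$ the population loss.*

*Proof.* A message has sensitivity 2. A query therefore costs $2/(m\sigma^2)$ in (i) and $2/(m^2\sigma^2)$ in (ii), and these costs add under adaptive composition.

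In (iii), each client answers two queries, at total cost $4/(b\sigma^2)\le\rho$. The parameter choices give $\sigma^2\le1$, so $b\le8/(\rho\sigma^2)$ and $JTb\le4N/\rho$. The proof in Appendix A.2 allows for the sampling error. □

## 6 THE THRESHOLD

Algorithm 1 goes from distance $D$ to distance $3r$ with budget $O(d_+\log(D/r)/\theta^2)$. In high dimension, a variant that knows $\theta$ and $r$ attains the best possible constant.

For the lower bounds, take $\mathcal W=\mathbb R^d$ and $w_0=0$. In the *hidden cone* $P_{w^\star}$, a fraction $\theta$ of the population has loss $G_0\|w-w^\star\|$ and the rest has loss $0$. For $G_0\ge C_{\min}$, it has margin $\theta$ at every distance.

**Theorem 5** (Exact threshold for Gaussian queries). *Fix $\theta\in(0,1]$, $D\ge2r$ and $\delta\in(0,1/100]$. Put*

$$T_0=\Big\lceil\frac{2\log(D/r)}{\delta\theta^2(1-15\delta)}\Big\rceil,\qquad L_0=\Big\lceil\frac{\Lambda}{\log(1+\delta)}\Big\rceil,$$

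$$q_0=\lceil\log_2(L_0+2)\rceil,\qquad B_0=\log\frac{T_0(2q_0+3)}\beta .$$

*(i) Suppose $d\ge32q_0B_0/(\delta^4\theta^2)$. There is a protocol, given $\theta$ and $r$, with budget*

$$N\le(1+20\delta)\,\frac{2d\log(D/r)}{\theta^2}$$

*that has the following guarantee. For every population with margin $\theta$ at distance $r$, it outputs a point within $(1+4\delta)r$ of $w^\star$ with probability at least $1-\beta$.*

*(ii) Let $w^\star$ be uniform in $\mathbb B(0,D)$ and let $r'<D$. On the hidden cone, any query protocol with budget $N$ outputs a point within $r'$ of $w^\star$ with probability at most*

$$\exp\Big(-\big(\sqrt{d\log(D/r')}-\theta\sqrt{N/2}\big)_+^2\Big).$$

Hold $\theta$, $D/r$ and the box fixed, and let $d\to\infty$. The best worst-case probability of reaching distance $(1+o(1))r$ then jumps from 0 to 1 at

$$\boxed{\,N=\frac{2d\log(D/r)}{\theta^2}\,}$$

This is a capacity formula. Locating the optimum takes $d\log(D/r)$ nats, and a unit of budget carries $\theta^2/2$ nats.

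Part (ii) allows arbitrary client computation and a known $G_0$. Part (i) handles all convex populations with the given margin and an unknown radius. The range $C_{\max}/C_{\min}$ enters only the condition on $d$, essentially through its double logarithm.

Other privacy mechanisms can change only the constant.

**Theorem 6** (All locally private protocols). *Let $m$ clients be drawn independently from the hidden cone, with $w^\star$ uniform in $\mathbb B(0,D)$. Consider any fully interactive local protocol whose transcript is $\rho$-zCDP in each client's loss. For $r'<D$, it outputs a point within $r'$ of $w^\star$ with probability at most*

$$\frac{m\theta^2(e^{2\rho}-1)+\log2}{d\log(D/r')}.$$

**Corollary 2** (Optimality). *Let $\rho\le1$ and $d_+=O(d)$, and fix $\beta<1/4$.*

*(i) For $D\ge12r$, the number of clients needed to reach distance $3r$ under margin $\theta$ at distance $r$ is $\Theta\big(d\log(D/r)/(\rho\theta^2)\big)$.*

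*(ii) Suppose $m\rho$ is at least a sufficiently large constant times $d$. Algorithm 1 with $J=1$ has excess population loss $O\big(DG(d/(m\rho))^{(p-1)/(2p)}\big)$ for every pair $(p,G)$ covered by Corollary 1(i). This order is minimax optimal in the local model for each such pair.*

**Limitations.**

- All losses are convex, and clients must solve (3). An additive error of $\tau R/16$ in (4) leaves Theorem 2 unchanged.
- The constant $K_0$ is far too large to serve as a practical calibration, and we report no experiments.
- The exact constant in Theorem 5 requires large $d$, known $\theta$ and $r$, and a server that sees only averages.
- With a trusted curator, our guarantees concern the empirical loss.

## 7 DESIGN GUIDANCE AND CONCLUSION

The analysis changes four parts of the usual adaptive-clipping pipeline.

| Component | Usual choice | Choice analysed here |
|---|---|---|
| Client message | Clipped gradient or update | Subgradient of the Lipschitz envelope |
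| Tracked statistic | Moment or quantile of the norms | Distance moved by the local solution |
| Server step | Scales with the radius | Independent of the radius |
| Output | Last iterate or plain average | Average weighted by $1/C_t$ |

For convex losses, these choices give a target that is stable under its own feedback. The budget needed for convergence is then set by a margin near the optimum, and large gradients elsewhere do not increase it. Whether a similar statistic exists for non-convex training remains open.

## A PROOFS

We use two standard tail bounds.

- With probability at least $1-e^{-x}$, we have $\chi_k^2\le k+2\sqrt{kx}+2x\le2k+3x$ (Laurent & Massart, 2000).
- Suppose $n$ martingale differences are conditionally sub-Gaussian with variance proxy $s^2$. The probability that some partial sum exceeds $x$ is at most $e^{-x^2/(2ns^2)}$.

### A.1 Proofs of Lemma 1, Proposition 1 and Lemma 2

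*Lemma 1.* Optimality in (3) gives a vector $v\in C^{-1}\partial f(y)+\mathcal N_W(y)$, where $\mathcal N_W$ is the normal cone, with $\|v\|\le1$ and $\langle v,w-y\rangle=\|w-y\|$. For $u\in W$,

$$\frac{f(u)-f(y)}C\ge\langle v,u-y\rangle=\langle v,u-w\rangle+\|w-y\|.$$

This is (4). The two special cases follow from the same optimality condition. □

*Proposition 1.* Convexity and $\langle\nabla F(u),w-u\rangle\ge0$ give

$$\mathbb Ef(y)-F(u)\ge\langle\nabla F(u),w-u\rangle+\mathbb E\langle\nabla f(u),y-w\rangle\ge-\tfrac C2\,\mathbb E\|y-w\|.$$

Substitute this into the expectation of (4). □

*Lemma 2.* For (i), let $r_w\ge r$, $t=r/r_w$ and $w'=w^\star+t(w-w^\star)$. Given $y\in\mathcal W\cap\mathbb B(w,4r_w)$, the point $y'=w^\star+t(y-w^\star)$ lies in $\mathcal W\cap\mathbb B(w',4r)$. By convexity,

$$f(y')+C\|y'-w'\|\le t\big(f(y)+C\|y-w\|\big)+(1-t)f(w^\star).$$

Hence $F^{C,4r}(w')-F^\star\le t\,(F^{C,4r_w}(w)-F^\star)$. Choose the radius $C$ that witnesses the margin at $w'$ and divide by $t$.

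For (ii), if $\|y-w\|\le s$, then $f(y)+C\|y-w\|\ge f(w)-s(\|\nabla f(w)\|-C)_+$.

For (iii), apply (ii) with $s=4r$ and the radius that attains (2). □

### A.2 Proof of Theorem 2

Fix a phase and condition on its past. Let $u$ minimize $F$ over $W$. In the following definitions, expectations are over the client only:

$$\lambda_t=\frac1{C_t},\qquad S=\sum_{t\le T}\lambda_t,\qquad \bar v_t=\mathbb Ev_t,$$

$$h_t=\frac{\mathbb E\|y_t-w_t\|}{2R}\in[0,1],\qquad \ell_t=\frac{\mathbb Ef(y_t)-F(u)}{2R}.$$

**Step 1: the noise event.** Put $\xi_t=\tilde h_t-h_t$. Both $\xi_t$ and $\langle\bar v_t-\tilde v_t,w_t-u\rangle/(2R)$ are martingale differences with variance proxy $2\sigma^2$. This includes the sampled version, by Hoeffding's lemma and $1/b\le\sigma^2$.

Split the $T$ rounds into $M$ blocks of length $n$. With probability at least $1-(2M+2)e^{-B}=1-\beta/J$, the following three bounds hold:

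(a) $\sum_t\|\tilde v_t\|^2\le2T+2\sigma^2(2dT+3B)\le4T(1+\sigma^2d_+)$.

(b) $\sum_t\langle\bar v_t-\tilde v_t,w_t-u\rangle\le4R\sigma\sqrt{TB}\le R\sqrt{T(1+\sigma^2d_+)}$.

(c) In each block, every initial partial sum of the $\xi_t$ has absolute value at most $n\tau/4=1/(4\eta)$.

For (b) we used $d_+\ge20B$. For (c), the exponent in the tail bound is $n\tau^2/(64\sigma^2)=2d_+/M\ge B$. The rest of the proof is deterministic.

**Step 2: regret of the model.** Projected gradient descent satisfies

$$\sum_t\langle\tilde v_t,w_t-u\rangle\le\frac{R^2}{2\gamma}+\frac\gamma2\sum_t\|\tilde v_t\|^2 .$$

Our parameters give $\sqrt{T(1+\sigma^2d_+)}\le\tau T/8$. By (a) and (b),

$$\sum_t\langle\bar v_t,w_t-u\rangle\le\tfrac72R\sqrt{T(1+\sigma^2d_+)}\le\tfrac7{16}\tau RT.$$

Apply (4), allowing an additive error $\tau R/16$ in each round, and divide by $2R$:

$$\sum_t(\lambda_t\ell_t+h_t)\le\frac{\tau T}4=\frac{n\tau M}4. \tag{7}$$

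**Step 3: the weighted displacement is small.** The radius update reads

$$\log\lambda_{t+1}=\log\lambda_t+\eta(\tau-h_t-\xi_t).$$

Let $s$ be a round in some block. Let $t\ge s$ be in the same block or be the first round after it. Since $\eta\tau n=1$, bound (c) gives

$$\lambda_t\le e^{3/2}\lambda_s\exp\Big(-\eta\sum_{s\le k<t}h_k\Big)\le5\lambda_s\exp\Big(-\eta\sum_{s\le k<t}h_k\Big). \tag{8}$$

Let $t_i$ be the first round of block $i$, with $t_{M+1}=T+1$. Averaging (8) over $s$ in block $i$ gives

$$\lambda_{t_{i+1}}\le\frac5n\sum_{s\in\text{block }i}\lambda_s. \tag{9}$$

Next take $s=t_i$ in (8) and use $x\le2(1-e^{-x})$ for $x=\eta h_t\in[0,1]$. The resulting sum telescopes:

$$\sum_{t\in\text{block }i}\lambda_th_t\le5\lambda_{t_i}\cdot\frac2\eta=10n\tau\lambda_{t_i}.$$

Summing over blocks and applying (9), we obtain

$$\sum_t\lambda_th_t\le10n\tau\lambda_1+50\tau S. \tag{10}$$

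**Step 4: the unweighted displacement is large.** Summing the radius update and using (c) gives

$$\eta\sum_th_t\ge\frac{3M}4-\log\frac{\lambda_{T+1}}{\lambda_1}.$$

For any $C$ in the box, (9) gives

$$\log\frac{\lambda_{T+1}}{\lambda_1}=\log(C\lambda_{T+1})+\log\frac{C_{\max}}C\le\frac{5CS}n+\Lambda .$$

Therefore

$$\sum_th_t\ge n\tau\Big(\frac{3M}4-\Lambda\Big)-5\tau CS. \tag{11}$$

**Step 5: combination.** Use (7), (10) and (11), together with $C\lambda_1\le1$ and $M\ge2\Lambda+20$:

$$\sum_t\lambda_t(\ell_t+Ch_t)\le n\tau\Big(\Lambda+10-\frac M2\Big)+55\tau CS\le55\tau CS. \tag{12}$$

For each client define $\bar y=\sum_t\lambda_ty_t/S$. This point lies in $W$, hence within $2R$ of $\hat w_j$. By convexity and (12),

$$F^{C,2R}(\hat w_j)-F(u)\le\mathbb E\big[f(\bar y)+C\|\bar y-\hat w_j\|\big]-F(u)\le110\,\tau RC=\tfrac12\theta RC.$$

The noise event does not depend on $C$. A union bound over the phases therefore proves (6). The last claim follows from Lemma 2(ii) with $s=2R_j$, after minimizing over $C$. □

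### A.3 Proofs of Theorem 3 and Corollary 1

Suppose $w^\star\in W_j$, and put $x=\|\hat w_j-w^\star\|$. If $x>\max\{R_j/2,r\}$, Lemma 2(i) gives a radius $C$ in the box with

$$F^{C,2R_j}(\hat w_j)\ge F^{C,4x}(\hat w_j)\ge F^\star+\theta Cx>F^\star+\tfrac12\theta CR_j .$$

This contradicts (6). Hence $x\le\max\{R_j/2,r\}$.

Let $j_0$ be the first phase with $R_{j_0}\le2r$. It exists because $r\ge2^{-J}D$. Since $w^\star\in W_1$, induction gives $w^\star\in W_j$ for all $j\le j_0$, and $\|\hat w_{j_0}-w^\star\|\le r$.

Later phases move the estimate by at most $\sum_{j>j_0}R_j\le2r$ in total. Thus $\|\hat w_j-w^\star\|\le3r$ for all $j\ge j_0$.

We have $\min_{W_{j_0}}F=F^\star$, and $\min_{W_j}F\le F(\hat w_{j-1})$ for every $j$. Summing the last bound of Theorem 2 gives

$$F(\hat w_J)-F^\star\le\sum_{j=j_0}^J\tfrac12R_j\Psi_\theta(\hat w_j)\le2r\sup_{w\in\mathcal W,\ r_w\le3r}\Psi_\theta(w).\qquad\square$$

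For Corollary 1, a moment bound gives $\mathbb E(\|\nabla f\|-C)_+\le G^pC^{1-p}$. The choice $C=G\theta^{-1/p}$ yields $\Psi_\theta\le5G\theta^{1-1/p}$. Part (i) now follows from Theorem 2.

In (ii), we have $\mu r^q=5rG\theta^{1-1/p}$, so Lemma 2(iii) and Theorem 3 apply. In (iii), the choice $C=Lr$ gives $\Psi_\theta\le\theta Lr\le\mu r$ at distance $r$, and the same two results apply. □

### A.4 A change of measure, and the proof of Theorem 1

**Lemma 3.** *Let $\mathbb P$ and $\mathbb Q$ be joint laws of $w^\star$ and the transcript of a budget-$N$ query protocol, with the same prior on $w^\star$. Suppose that, for every history, the means of the next answer under $\mathbb P$ and $\mathbb Q$ differ by at most $\Delta$ in norm. If $\mathbb Q(\mathcal E)\le e^{-A}$, then*

$$\mathbb P(\mathcal E)\le\exp\Big(-\big(\sqrt A-\Delta\sqrt{N/2}\big)_+^2\Big).$$

*Proof.* Let $Z=d\mathbb P/d\mathbb Q$, $I=\Delta^2N/2$ and $s>0$. A query at noise level $\sigma$ multiplies the conditional $(1+s)$-th moment of the likelihood ratio by at most $\exp(s(1+s)\Delta^2/(2\sigma^2))$. The total cost is at most $N$, so $\mathbb E_{\mathbb Q}Z^{1+s}\le e^{s(1+s)I}$.

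Hölder's inequality gives $\mathbb P(\mathcal E)\le\exp(sI-sA/(1+s))$. For $A>I$, take $1+s=\sqrt{A/I}$. For $A\le I$ the claim is trivial. □

*Proof of Theorem 1.* Let $a$ be a random unit vector such that

$$\mathbb Eaa^\top\preceq\frac2dI,\qquad \Pr\Big(|\langle a,e\rangle|\le\frac1d\Big)\le\frac2{\sqrt d}\quad\text{for every unit vector }e. \tag{13}$$

The uniform distribution on the sphere qualifies, because the density of $\langle a,e\rangle$ is at most $\sqrt{d/(2\pi)}$. If a finite population is wanted, covariance concentration and the VC inequality give (13) for a sample of $O(d^2)$ uniform vectors.

With $x=w-w^\star$, define

$$f_a(w)=\max\big\{\|x\|,\ 2d(|\langle a,x\rangle|-r)\big\}.$$

For $\|x\|\le r$, this equals $\|x\|$. Also $f_a(y)+\|y-w\|\ge\|w-w^\star\|$ for all $y$, so the radius $C=1$ gives margin 1. This proves (i).

Now let $\|x\|>D/4=2dr$. Whenever $|\langle a,x\rangle|>\|x\|/d$, the second term is strictly larger and $\nabla f_a=\pm2d\,a$. By (13), this covers all but a $2/\sqrt d$ fraction of the population.

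For any function $s(a)$ with $|s(a)|\le1$, the first part of (13) gives $\|\mathbb E\,s(a)a\|\le\sqrt{2/d}$. Consequently:

- a gradient query has mean within $4/\sqrt d$ of $0$;
- a norm query has mean within $4/\sqrt d$ of $\chi(2d)$.

Let $\mathbb Q$ use these reference means at every query. Let $\mathbb P$ use the true means at points farther than $D/4$ from $w^\star$, and the reference means elsewhere. Let $\mathcal E$ be the event that some queried point or the output lies within $D/4$ of $w^\star$.

The true experiment agrees with $\mathbb P$ until the first such point, so both give $\mathcal E$ the same probability. Under $\mathbb Q$ the transcript is independent of $w^\star$. Hence $\mathbb Q(\mathcal E)\le2^d\cdot4^{-d}$.

Apply Lemma 3 with $A=d\log2$ and $\Delta=4/\sqrt d$. For $N\le d^2/50$, the exponent is at least $d(\sqrt{\log2}-0.4)^2\ge d/6$. □

### A.5 Proof of Theorem 5

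**The protocol for (i).** Use the grid $c_k=C_{\min}(1+\delta)^k$ for $0\le k\le L_0$. Start with $w=w_0$ and $R=D$. While $(1-3\delta)R\ge r$, perform the following round. All local steps use $W=\mathcal W\cap\mathbb B(w,R)$, and $h(C)$ denotes $\mathbb E\|y-w\|$ at radius $C$.

1. Bisect the index interval $(-1,L_0]$. At a midpoint $k$, query $h(c_k)/R$ with noise level $\delta\theta/\sqrt{2B_0}$. Move the lower endpoint to $k$ if the answer exceeds $(1-4\delta)\theta$. Otherwise move the upper endpoint to $k$.
2. Let $k$ be the final upper endpoint. At radius $c_k$, query $\bar v=\mathbb Ev$ with $\sigma^2=1/(\delta d)$, obtaining $\bar v+\sigma z$.
3. With $\gamma=\delta\theta R$, update
$$w\leftarrow\Pi_{\mathcal W}\big(w-\gamma(\bar v+\sigma z)\big),\qquad R^2\leftarrow R^2\big(1-\delta\theta^2(1-15\delta)\big).$$

There are at most $T_0$ rounds, and at termination $R\le(1+4\delta)r$. Each round costs at most $\delta d+2q_0B_0/(\delta\theta)^2\le(1+\delta)\delta d$. Thus

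$$N\le(1+\delta)\,d\,\Big(\frac{2\log(D/r)}{\theta^2(1-15\delta)}+\delta\Big)\le(1+20\delta)\frac{2d\log(D/r)}{\theta^2}.$$

It remains to show that $r_w\le R$ throughout.

**The noise event.** Write $x=w-w^\star$. With probability at least $1-T_0(2q_0+3)e^{-B_0}=1-\beta$, the following hold in all rounds:

- every bisection answer has error at most $\delta\theta$;
- $\|z\|^2\le(1+\delta)d$;
- $|\langle z,x-\gamma\bar v\rangle|\le\sqrt{2B_0}\,\|x-\gamma\bar v\|$.

Assume inductively that $\|x\|\le R$. Then $\|x-\gamma\bar v\|\le2R$. The hypothesis on $d$ gives $2\gamma\sigma|\langle z,x-\gamma\bar v\rangle|\le\delta^2\theta^2R^2$. Projection does not increase the distance to $w^\star$, so the next error $x_+$ satisfies

$$\|x_+\|^2\le\|x-\gamma\bar v\|^2+\delta\theta^2(1+2\delta)R^2. \tag{14}$$

**Case 1: $\|x\|<(1-3\delta)R$.** Here $\|x-\gamma\bar v\|\le(1-2\delta)R$. By (14),

$$\|x_+\|^2\le(1-3\delta+6\delta^2)R^2\le(1-\delta)R^2,$$

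which preserves the invariant.

**Case 2: $\|x\|\ge(1-3\delta)R$.** Put $g(C)=F^{C,R}(w)-F^\star$. This function is non-decreasing. Using the minimizer for $C$ as a candidate for $C'$ shows that

$$g(C')\le g(C)+(C'-C)h(C)\qquad\text{for all }C,C'. \tag{15}$$

Since $\|x\|\ge r$ and $4\|x\|\ge R$, Lemma 2(i) gives a radius $C^\circ$ in the box with $g(C^\circ)\ge(1-3\delta)\theta RC^\circ$. The bisection guarantees that

$$k=L_0\ \text{ or }\ h(c_k)\le(1-3\delta)\theta R,\qquad\text{and}\qquad k=0\ \text{ or }\ h(c_{k-1})\ge(1-5\delta)\theta R.$$

We claim that $g(c_k)\ge(1-6\delta)\theta Rc_k$. There are three possibilities.

- If $C^\circ\ge c_k$, then either $C^\circ=c_k$ or $k<L_0$. In the second case, (15) gives $g(c_k)\ge g(C^\circ)-(C^\circ-c_k)h(c_k)$. Either way, $g(c_k)\ge(1-3\delta)\theta Rc_k$.
- If $c_{k-1}\le C^\circ<c_k$, monotonicity gives $g(c_k)\ge(1-3\delta)\theta Rc_{k-1}$.
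- If $C^\circ<c_{k-1}$, then (15) gives $g(c_k)\ge g(c_{k-1})\ge g(C^\circ)+(c_{k-1}-C^\circ)h(c_{k-1})\ge(1-5\delta)\theta Rc_{k-1}$.

The claim follows because $c_{k-1}\ge(1-\delta)c_k$.

Since $w^\star\in W$, inequality (4) yields $\langle\bar v,x\rangle\ge g(c_k)/c_k\ge(1-6\delta)\theta R$. Substituting into (14),

$$\frac{\|x_+\|^2}{R^2}\le1-2\delta\theta^2(1-6\delta)+\delta^2\theta^2+\delta\theta^2(1+2\delta)=1-\delta\theta^2(1-15\delta).$$

This preserves the invariant and proves (i).

**Proof of (ii).** Condition on any coins used by the server or the clients. Let $\mathbb Q$ be the experiment in which the clients with non-zero loss send $0$. For every history, this changes the mean answer by at most $\theta$.

Under $\mathbb Q$ the transcript is independent of $w^\star$, so the success probability is at most $(r'/D)^d$. Apply Lemma 3 with $\Delta=\theta$. □

### A.6 Proofs of Theorem 6 and Corollary 2

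Let $\mathbb Q$ be the transcript law when every client has loss $0$. Fix $w^\star$, and let $\mathbb P$ be the law under the hidden cone.

In a local protocol, the density of a transcript is a product of one factor for each client and one for the server. Let $Z_i$ be the ratio of client $i$'s factor under the non-zero loss to its factor under the zero loss. Independence of the clients gives

$$\frac{d\mathbb P}{d\mathbb Q}=\prod_{i=1}^m\big(1+\theta(Z_i-1)\big).$$

Let $\mathbb P_i$ be the law when client $i$ has loss $0$ and the others remain random. Then $d\mathbb P=(1+\theta(Z_i-1))\,d\mathbb P_i$ and $\mathbb E_{\mathbb P_i}Z_i=1$.

Privacy at Rényi order 2, together with joint convexity of the $\chi^2$ divergence, gives $\mathbb E_{\mathbb P_i}(Z_i-1)^2\le e^{2\rho}-1$. Using $\log(1+x)\le x$,

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\theta\sum_i\mathbb E_{\mathbb P}(Z_i-1)=\theta^2\sum_i\mathbb E_{\mathbb P_i}(Z_i-1)^2\le m\theta^2(e^{2\rho}-1).$$

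Now average over $w^\star$. The success event has probability at most $(r'/D)^d$ under $\mathbb Q$. If its probability under $\mathbb P$ is $\pi$, data processing gives

$$\pi\,d\log(D/r')\le m\theta^2(e^{2\rho}-1)+\log2.\qquad\square$$

For Corollary 2, the upper bounds follow from (5), Theorems 3 and 4(iii), and Corollary 1(i). In part (i) we take $J=\lceil\log_2(D/r)\rceil$.

For the lower bounds, note that $e^{2\rho}-1\le7\rho$ when $\rho\le1$. Part (i) follows from Theorem 6 with $r'=3r$.

For part (ii), take the hidden cone with $\theta^2=d/(21m\rho)$ and $G_0=G\theta^{-1/p}$. Its $p$-th gradient moment is at most $G^p$, and its excess loss is $G\theta^{1-1/p}\|w-w^\star\|$. By Theorem 6, the distance exceeds $D/4$ with probability at least $1/4$. □

## B SCOPE RELATIVE TO OTHER RULES AND RESULTS

**Adaptive radii.** The geometric radius update is due to Andrew et al. (2021), who drive it with a clipped fraction. The separately privatized statistic channel follows their design and that of Anonymous (2027).

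Shulgin & Richtárik (2024) analyse clipping at exact quantiles for smooth, possibly non-convex objectives. Their private guarantee is convergence to a neighbourhood of stationarity. Joseph & Kulesza (2026) study the private choice of a clipping bound for sums, where the data do not respond to that choice.

**Envelopes and rates.** Lipschitz extensions appear in private optimization in Bassily et al. (2014), Asi et al. (2022) and Lowy (2026). Song et al. (2021) identify clipping with a modified convex loss for generalized linear models.

The exponents in Corollary 1(i)–(ii) are known when the relevant global constants are supplied (Kamath et al., 2022; Asi et al., 2021; 2024). Asi et al. (2022) obtain fast rates under interpolation using known problem constants. Our improvement is that no such constants are inputs and that the assumptions in Corollary 1(ii)–(iii) are local. With several phases, $\theta$ carries a factor $\sqrt J$. Corollary 2(i) shows that this factor is necessary under a margin assumption alone.

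**Borrowed techniques.**

- Normalized steps with inverse-scale averaging appear without privacy in Levy (2017). Grimmer (2019) gives rates for normalized subgradient methods without global Lipschitz continuity.
- The halving argument follows Juditsky & Nesterov (2014).
- The geometric steps in Theorem 5 are related to Goffin's (1977) subgradient method and to the feedback code of Schalkwijk & Kailath (1966).
- Theorem 6 uses the standard product structure of local protocols and Fano's method (Duchi et al., 2018; Duchi & Rogers, 2019).

To our knowledge, the displacement statistic, the simultaneous guarantee (6), convergence from a margin at one distance, and the exact threshold with an unknown radius are new.
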